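\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\Ai}{\operatorname{Ai}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\title{Painlev\'e II and the Translated Airy Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracy and Widom expressed the Fredholm determinant of $\lambda$ times the
{\it Airy kernel\/} on $(s,\infty)$ through a solution of the second
Painlev\'e equation. We give a short proof of their theorem. It consists in
translating the kernel and differentiating one linear integral equation twice.
No resolvent kernel, auxiliary system of differential equations, first integral
or Riemann--Hilbert problem is used. The formula is obtained for all real $s$
when $\lambda\notin(1,\infty)$, and to the right of the last zero of the
determinant otherwise. We also deduce their system of P.D.E.'s for a finite
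union of intervals bounded below, wherever the determinant is nonzero.
\end{abstract}

\section{Introduction}

In this note we give a short proof of the Painlev\'e representation of the
distribution functions at the edge of the spectrum of the Gaussian Unitary
Ensemble. These are determined by the Fredholm determinant
$D(I;\lambda)=\det(1-K)$ of the {\it Airy kernel\/}
\[
K(x,y)=\frac{A(x)A'(y)-A'(x)A(y)}{x-y},\qquad A(x)=\sqrt\lambda\,\Ai(x),
\]
acting on $L^2(I)$. Here $\lambda$ is any nonzero complex number, with a fixed
choice of square root.

For $I=(s,\infty)$ we write the determinant as $D(s)$, and where it is nonzero
we put
\[
q(s)=\bigl((1-K)^{-1}A\bigr)(s),\qquad R(s)=D'(s)/D(s).
\]
We shall see that $D(s)\to1$ as $s\to\infty$. Let $s_0$ be the largest real zero
of $D$, with $s_0=-\infty$ if there is none.

\begin{theorem}[Tracy and Widom \cite{TW93,TW94}]
At every real $s$ with $D(s)\ne0$,
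\begin{equation}\label{P2}
q''=sq+2q^3,\qquad R'=-q^2 .
\end{equation}
Moreover $q(s)\sim\sqrt\lambda\,\Ai(s)$ as $s\to\infty$, and for $s>s_0$
\begin{equation}\label{TW}
D(s)=\exp\left(-\int_s^\infty(x-s)\,q(x)^2\,dx\right).
\end{equation}
If $\lambda\notin(1,\infty)$, in particular if $0<\lambda\le1$, then
$s_0=-\infty$.
\end{theorem}

The original proof \cite{TW94}, written out for the half-line in \cite{TW99},
first computes the resolvent kernel from the commutators of $K$ with $x$ and
$d/dx$. It then derives four coupled differential equations and reduces them by
a first integral. The later argument of \cite{TW03} avoids the first integral
by using the commutator with $d^2/dx^2-x$, but it needs derivatives of the
resolvent kernel and delta functions at the end-point. Krajenbrink \cite{Kr} and
Bothner \cite{Bo} obtain $R'=-q^2$ for a general class of products of Hankel
operators. There $q$ is the first member of a chain of equations, which has to
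be closed by a further argument. Other proofs use Virasoro constraints
\cite{ASvM} or Riemann--Hilbert problems \cite{BD}.

Our derivation of (\ref{P2}) involves one function $Q$, one inner product $u$,
and three identities, each proved in a few lines in Sec.~II. The first says that
$u$ is the logarithmic derivative of the determinant. The second says that $u'$
is the integral of $\partial_x(Q^2)$. The third is a linear Schr\"odinger
equation for $Q$ with potential $s-2u'$, and at the end-point it is already
Painlev\'e~II. In Sec.~III we check the boundary condition and the nonvanishing
of $D$, which completes the proof. Sec.~IV, on which the theorem does not
depend, deduces the remaining differential equations of \cite{TW93}. The
commuting differential operator and the asymptotics as $s\to-\infty$, also
announced there, are separate results which we do not treat.

The three identities are known. They are equivalent to the coupled and
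integro-differential Painlev\'e equations of \cite{CD,ACQ}. The closest
formulation is in \cite{CCR,CGRT}, where they are derived from a
Riemann--Hilbert problem. Moving $s$ from the domain into the kernel, whose
derivative then has rank one, is also a familiar step; see \cite{FS,Kr}.
Applying a differential operator to a linear integral equation and invoking
uniqueness is the dressing argument of inverse scattering \cite{ZS}, which was
used for Painlev\'e~II in \cite{AS,FA}. What we add is the direct proof of the
second and third identities from the equation $Q=A+KQ$ itself.

We assume only textbook facts. The determinant $\det(1-K)$ is continuous in
trace norm, is nonzero exactly when $1-K$ is invertible, and has logarithmic
derivative $-\operatorname{tr}\bigl((1-K)^{-1}K'\bigr)$ along a smooth family.
The function $\Ai$ is entire, satisfies $\Ai''(x)=x\Ai(x)$, is positive and
decreasing on $[0,\infty)$, and has Fourier transform $e^{ik^3/3}$. It and its
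derivatives decay faster than any exponential as $\operatorname{Re}x\to+\infty$
in a horizontal strip.

\section{The translated kernel}

The theorem needs only $I=(0,\infty)$, but it costs nothing to take
\[
I=\bigcup_{j=1}^m(a_{2j-1},a_{2j}),\qquad
-\infty<a_1<\cdots<a_{2m}\le\infty .
\]
An infinite end-point is omitted from all formulas. We keep $I$ fixed and
translate the kernel. Thus we put $\varphi(x)=A(x+s)$, and from now on $K$ is the
operator on $L^2(I)$ with kernel given by
\begin{equation}\label{K}
(x-y)K(x,y)=\varphi(x)\varphi'(y)-\varphi'(x)\varphi(y).
\end{equation}
Its determinant is $D=D(I+s;\lambda)$. {\it A prime always means
$\partial/\partial s$}, and $(f,g)=\int_Ifg$, without complex conjugation.

Since $\varphi''=(x+s)\varphi$, differentiation of (\ref{K}) gives
$(x-y)K'=(y-x)\varphi(x)\varphi(y)$. This is the first of the formulas
\begin{equation}\label{rank}
K'(x,y)=-\varphi(x)\varphi(y),\qquad
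K''(x,y)-(x-y)K(x,y)=-2\varphi(x)\varphi'(y).
\end{equation}
The second comes from differentiating the first and subtracting (\ref{K}).

Let us settle regularity. The kernel tends to zero as $s\to\infty$, so
\begin{equation}\label{int}
K(x,y)=\int_s^\infty A(x+t)A(y+t)\,dt .
\end{equation}
This integral of rank-one operators converges in trace norm. Hence $K$ is a
smooth trace-class function of $s$, and $K\to0$, $D\to1$ as $s\to\infty$. Where
$D\ne0$ we define
\[
Q=(1-K)^{-1}\varphi,\qquad u=(\varphi,Q).
\]
Then $Q$ is a smooth function of $s$ with values in $L^2(I)$, and
\begin{equation}\label{Q}
Q(x)=\varphi(x)+\int_IK(x,y)Q(y)\,dy .
\end{equation}
By (\ref{int}), the kernel and its derivatives are $O(e^{-x-y})$ for $x,y,s$
bounded below. So (\ref{Q}) defines $Q$ for all real $x$ as a smooth function of
$(x,s)$, and $Q$ and its derivatives are $O(e^{-x})$ as $x\to\infty$, locally
uniformly in $s$. This justifies the differentiations under the integral sign
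below.

\begin{lemma}
Wherever $D\ne0$, and for $x$ in the closure of $I$,
\begin{align}
D'/D&=u,\label{one}\\
u'&=\sum_j(-1)^jQ(a_j)^2,\label{two}\\
Q''&=(x+s-2u')\,Q.\label{three}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{rank}),
$D'/D=-\operatorname{tr}\bigl((1-K)^{-1}K'\bigr)=(\varphi,Q)$, which is
(\ref{one}).

Next, $s$ enters only through $x+s$ and $y+s$, so $\varphi'=\partial_x\varphi$
and $K'=\partial_xK+\partial_yK$. Since $K$ is symmetric, these two terms
contribute equally to $(Q,K'Q)$. Differentiating
$u=(\varphi,(1-K)^{-1}\varphi)$ and then using (\ref{Q}), we get
\[
u'=2(Q,\varphi')+(Q,K'Q)
=2\bigl(Q,\ \partial_x\varphi+(\partial_xK)Q\bigr)
=\int_I2Q\,\partial_xQ\,dx ,
\]
which is (\ref{two}).

Finally, let $W=Q''-(x+s)Q$. Apply $\partial_s^2-(x+s)$, which annihilates
$\varphi$, to (\ref{Q}), and write $x+s=(x-y)+(y+s)$ under the integral. By
(\ref{rank}),
\begin{align*}
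(1-K)W(x)&=\int_I\Bigl\{\bigl[K''-(x-y)K\bigr]Q(y)+2K'\,Q'(y)\Bigr\}\,dy\\
&=-2\varphi(x)\bigl[(\varphi',Q)+(\varphi,Q')\bigr]=-2u'\varphi(x).
\end{align*}
Therefore $W=-2u'Q$ on $I$, and by continuity on its closure. This is
(\ref{three}).
\end{proof}

\section{The Painlev\'e representation}

Take $I=(0,\infty)$, so that $D=D(s)$ and $Q(0)=q(s)$. Then (\ref{one}) and
(\ref{two}) say that $R=u$ and $R'=-q^2$, and (\ref{three}) at $x=0$ reads
\[
q''=(s+2q^2)\,q .
\]
This proves (\ref{P2}).

As $s\to\infty$ we have $\|K\|\to0$ and $\|\varphi\|\to0$, hence $\|Q\|\to0$ and
$R=u\to0$. Since $|A|$ decreases on $[0,\infty)$, formulas (\ref{int}) and
(\ref{Q}) give
\[
|q(s)-A(s)|\le|A(s)|\,\|Q\|\int_s^\infty\|A(\cdot+t)\|\,dt=o(|A(s)|),
\]
which is the boundary condition. Integrating $(D'/D)'=-q^2$ twice from
$+\infty$, where $D'/D\to0$ and $D\to1$, we obtain (\ref{TW}) for $s>s_0$.

It remains to show that $D$ can vanish only if $\lambda\in(1,\infty)$. The
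argument is standard; compare \cite{HM} and \cite[Result~2.1]{Kr}. Write
$K=\lambda K_1$, so that $K_1$ is real, symmetric and compact. For a real nonzero
$f\in L^2(0,\infty)$ consider the entire function
\[
g(t)=\int_0^\infty\Ai(x+t)f(x)\,dx .
\]
The Fourier transform of $\Ai$ has modulus one, so Plancherel's theorem gives
$\int_{\mathbb R}g^2=\|f\|^2$ (first for test functions $f$, then by
approximation). Being entire and nonzero, $g$ cannot vanish throughout
$(-\infty,s)$. Hence, by (\ref{int}),
\[
0\le(f,K_1f)=\int_s^\infty g(t)^2\,dt<\|f\|^2 .
\]
So the eigenvalues of $K_1$ lie in $[0,1)$, and $1-\lambda K_1$ is invertible for
$\lambda\notin(1,\infty)$. The theorem is proved.\qed

\medskip
{\it Remark.} The boundary condition singles out $q$ among the solutions of
Painlev\'e~II, so that for $\lambda=1$ it is the solution of Hastings and McLeod
\cite{HM}. Here is the usual argument. If $\tilde q$ is another solution with the
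same asymptotics, then $w=(q-\tilde q)/\Ai$ tends to zero and
\[
(\Ai^2w')'=V\Ai^2w,\qquad V=2(q^2+q\tilde q+\tilde q^2).
\]
Thus $\Ai^2w'$ has a limit at $+\infty$, which is zero because $w$ is bounded.
For large $s$ it follows that $|w'(s)|\le\int_s^\infty|Vw|$, and so
\[
\sup_{[s,\infty)}|w|\le\sup_{[s,\infty)}|w|\cdot\int_s^\infty(x-s)|V(x)|\,dx .
\]
Hence $w$ vanishes near $+\infty$, and $\tilde q=q$ by uniqueness for the initial
value problem.

\section{The system of P.D.E.'s}

We return to the general $I$ of Sec.~II and assume $D(I;\lambda)\ne0$. Let
$R(x,y)$ be the kernel of $K(1-K)^{-1}$, and put
\[
P=(1-K)^{-1}\varphi',\qquad v=(\varphi,P)=(\varphi',Q).
\]
At $s=0$ write $q_j=Q(a_j)$, $p_j=P(a_j)$, $\partial_k=\partial/\partial a_k$, and
\[
R_{jk}=\frac{q_jp_k-p_jq_k}{a_j-a_k}\qquad(j\ne k).
\]
The system of \cite{TW93} is
\begin{gather}
\partial_j\log D=-(-1)^jR(a_j,a_j),\label{dD}\\
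\partial_kq_j=(-1)^kR_{jk}q_k,\qquad
\partial_kp_j=(-1)^kR_{jk}p_k\qquad(j\ne k),\label{off}\\
\partial_ju=(-1)^jq_j^2,\qquad\partial_jv=(-1)^jp_jq_j,\label{uv}\\
\partial_jq_j=p_j-uq_j-\sum_{k\ne j}(-1)^kR_{jk}q_k,\label{dq}\\
\partial_jp_j=(a_j-2v)q_j+up_j-\sum_{k\ne j}(-1)^kR_{jk}p_k,\label{dp}\\
R(a_j,a_j)=p_j^2-a_jq_j^2-2up_jq_j+2vq_j^2
+\sum_{k\ne j}(-1)^k(a_j-a_k)R_{jk}^2 .\label{diag}
\end{gather}

Equations (\ref{dD})--(\ref{uv}) do not involve the Airy equation, and we include
their standard derivation \cite{IIKS,TW94} for completeness. By Hadamard's
inequality and the exponential bounds of Sec.~II, Fredholm's series for $D$ and
for $D\,R(x,y)$ can be differentiated term by term. So all our quantities are
smooth in the end-points, and comparison of the two series gives (\ref{dD}).

Multiply the equation $R(x,y)=K(x,y)+\int_IK(x,z)R(z,y)\,dz$ by
$x-y=(x-z)+(z-y)$. By (\ref{K}) and the symmetry of $R$, the function
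$h(x)=(x-y)R(x,y)$ satisfies $(1-K)h=P(y)\varphi-Q(y)\varphi'$. Thus
\begin{equation}\label{res}
(x-y)R(x,y)=Q(x)P(y)-P(x)Q(y),
\end{equation}
and in particular $R(a_j,a_k)=R_{jk}$ for $j\ne k$. Differentiating (\ref{Q}) and
its analogue for $P$ with respect to $a_k$, at fixed $x$, gives
\begin{equation}\label{var}
\partial_kQ(x)=(-1)^kR(x,a_k)q_k,\qquad\partial_kP(x)=(-1)^kR(x,a_k)p_k .
\end{equation}
At $x=a_j$ this is (\ref{off}). It also gives (\ref{uv}), because
$\varphi(a_k)+(\varphi,R(\cdot,a_k))=q_k$.

The remaining equations come from the lemma. One differentiation of (\ref{Q}) in
$s$ gives $(1-K)Q'=\varphi'-u\varphi$. Hence
\begin{equation}\label{first}
Q'=P-uQ,\qquad u'=2v-u^2,
\end{equation}
and then by (\ref{three})
\[
P'=Q''+u'Q+uQ'=(x+s-2v)Q+uP .
\]
Translating the kernel is the same as moving all the end-points together.
Therefore, at $s=0$, we have $Q'(a_j)=\sum_k\partial_kq_j$ and
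$P'(a_j)=\sum_k\partial_kp_j$. Subtracting the terms (\ref{off}) gives (\ref{dq})
and (\ref{dp}). Finally, by (\ref{res}),
\[
R(a_j,a_j)=p_j\,\partial_xQ(a_j)-q_j\,\partial_xP(a_j)
=p_j\,\partial_jq_j-q_j\,\partial_jp_j ,
\]
since the two contributions from (\ref{var}) cancel. Substituting (\ref{dq}) and
(\ref{dp}) gives (\ref{diag}).

For the half-line $(s,\infty)$, equation (\ref{dD}) identifies $R(s)$ with
$R(s,s)$. By (\ref{first}) and (\ref{P2}) we have $p_1=q'+uq$ and $2v=u^2-q^2$,
so (\ref{diag}) becomes
\[
R=(q')^2-sq^2-q^4 .
\]
Together with (\ref{P2}) this gives $(q'/q)'=q^2-R/q^2$ wherever $D$ and $q$ are
nonzero. Since $R'=-q^2$, that is the third-order equation of \cite{TW93},
\[
\frac12\left(\frac{R''}{R'}\right)'-\frac R{R'}+R'=0 .
\]

\end{document}
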